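\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Test}{\mathcal{T}}
\newcommand{\Pst}{\mathfrak{P}^*}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\smax}{\operatorname{smax}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf A Converse Lyapunov Theorem for Distributional
Input-to-State Stability of Flows with Continuous Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

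\begin{document}
\maketitle

\begin{abstract}
Distributional Input-to-State Stability (dISS) bounds, in the
Wasserstein metric, how far disturbances can push a flow of probability
measures from a target set. Pascual and Mart\'inez showed that a
differentiable Lyapunov functional is sufficient for dISS. This paper
proves a converse. We consider nonlocal continuity equations, with or
without diffusion, on bounded or unbounded domains, with
finite-dimensional inputs and a closed bounded target set. The drift and
the noise amplitude need only be continuous and of at most linear growth,
so solutions may fail to be unique. We show that such a flow is dISS
under relaxed (measure-valued) inputs if and only if it has a
differentiable dISS Lyapunov functional which, near each measure outside
the target, is a smooth function of finitely many moments. Ordinary
inputs suffice if the domain is compact, if the flow is input-affine with
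a convex input set, or if it is well posed for relaxed inputs. On compact
domains the functional is smooth everywhere. This gives robustness to
entropic disturbances without a Fisher information bound, and
time-uniform estimates for finite swarms. Finally, for gradient flows
that exist and obey the chain rule, and whose functional is semiconvex or
has an upper growth bound, we show that dISS is equivalent to an error
bound.
\end{abstract}

\section{Introduction}

A very large swarm is conveniently described by the probability
distribution of its agents. Sensing errors, noise and the finite size of
the swarm all perturb the evolution of this distribution, and a designer
needs to certify that their effect stays limited. For this purpose,
Pascual and Martínez~\cite{PM} introduced distributional Input-to-State
Stability (dISS). Their main theorem, \cite[Thm.~4.3]{PM}, states that a
flow with a differentiable dISS Lyapunov functional is dISS. It does not
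say whether every dISS flow can be certified in this way.

For ordinary differential equations with locally Lipschitz right-hand
side, Input-to-State Stability (ISS)~\cite{S89} is equivalent to the
existence of a smooth ISS Lyapunov function~\cite{SW,LSW}. In finite
dimension, smooth converse theorems also hold for continuous vector
fields~\cite{Kur} and for differential inclusions~\cite{CLS,TP}. In
normed spaces, a direct theorem is given in~\cite{DM}. Converse theorems
were proved in~\cite{MW} and, for a broad class of abstract systems, by
Bachmann and Mironchenko~\cite{BM}. These two works assume Lipschitz
dependence of the flow on the initial state and produce Lipschitz
Lyapunov functions. Without that assumption, the construction
in~\cite{BM} gives a function that may be discontinuous.

In the Wasserstein space of Optimal Transport~\cite{AGS}, stability and
reachability have been deduced from a given Lyapunov functional
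in~\cite{BF,AV,CQ}, and incremental ISS from a contraction condition
in~\cite{KIC}. We are not aware of a converse theorem that provides the
differentiable functional required in~\cite{PM}. The finite-dimensional
proofs do not carry over, because they rely on convolution in the state
variable and on local compactness. The space $\mathcal{P}_2(\R^d)$ has no
analogue of Lebesgue measure, and none of its balls is compact.

\textit{Statement of Contributions:} Theorem~\ref{thm:main} turns
\cite[Thm.~4.3]{PM} into an equivalence for flows with continuous
coefficients of linear growth, finite-dimensional inputs and a closed
bounded target. The general equivalence is with dISS under relaxed
inputs. It is with ordinary dISS on compact domains, for input-affine
flows with a convex input set, and for flows that are well posed under
relaxed inputs. No Lipschitz condition is needed, degenerate diffusion is
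allowed, and the domain may be $\R^d$. Outside the target, the functional
is locally a $C^\infty$ function of finitely many moments. The main new
step is Lemma~\ref{le:bounded}, where local compactness is replaced by
cutoffs that detect the tails of a measure and vary slowly along the
flow. On compact domains we also obtain a converse to
\cite[Cor.~4.4]{PM} and estimates for finite noisy swarms.
Section~\ref{sec:grad} adds a more elementary result: under the
hypotheses stated there, the sufficient conditions of
\cite[Props.~5.1 and~5.3]{PM} for gradient flows can be replaced by one
necessary and sufficient condition.

\paragraph*{Notation} The domain $\Omega\subset\R^d$ is the closure of a
nonempty open set and may be unbounded. We write
$X=\mathcal{P}_2(\Omega)$ for the probability measures on $\Omega$ with
finite second moment, $\pair{\varphi}{\rho}=\int\varphi\dd\rho$, and
$s(x)=1+|x|^2$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius
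norm, and $\|\cdot\|_\rho$ the norm of $L^2(\rho)$. The classes
$\mathcal{K}$, $\Kinf$ and $\KL$ of continuous comparison functions have
their usual meaning.

\section{Preliminaries}\label{sec:prel}

We equip $X$ with the metric
\[
 W_2(\rho,\nu)=\Big(\inf_{\pi}\int|x-y|^2\dd\pi(x,y)\Big)^{1/2},
\]
where $\pi$ ranges over the couplings of $\rho$ and $\nu$. A
\emph{relaxed input} in a compact set $U\subset\R^m$ is a measurable
family $(\mu_t)$ of probability measures on $U$. An ordinary input
$(u_t)$ is identified with the Dirac masses at $u_t$. We use four
standard facts.

\textbf{F1)} \cite[Prop.~7.1.5]{AGS} The space $X$ is complete and
separable. A subset is relatively compact if and only if its second
moments are uniformly integrable. Convergence in $X$ is weak convergence
together with this uniform integrability.

\textbf{F2)} \cite[Ch.~IV]{War} Every sequence of ordinary inputs
$[0,T]\to U$ has a subsequence that converges to a relaxed input, in the
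sense of weak convergence of the measures $\mu_t(\mathrm{d}u)\dd t$.
Every relaxed input in $U$ is such a limit.

\textbf{F3)} \cite[Prop.~7]{S98} For each $\beta\in\KL$ there are
$\alpha_1,\alpha_2\in\Kinf$ with
$\alpha_1(\beta(r,t))\le\alpha_2(r)e^{-t}$.

\textbf{F4)} For each $\alpha\in\mathcal{K}$ there is $\beta\in\KL$ with
the following property. If $c\ge0$, and $y:[0,T]\to[0,\infty)$ is
continuous, and locally absolutely continuous with
$\dot y\le-\alpha(y)$ a.e.\ on $\{y>c\}$, then
$y(t)\le\max\{\beta(y(0),t),c\}$. This is \cite[Lemma~4.4]{LSW}, applied
on $\{y>c\}$, which must be an initial interval.

\begin{definition}[Test functions]
The space $\Test$ is one of the following.

\textbf{T1)} The restrictions to $\Omega$ of the functions in
$C^\infty(\R^d)$ with bounded Hessian.

\textbf{T2)} For $\Omega$ compact with smooth boundary, the functions in
T1 whose normal derivative $\partial_n\varphi$ vanishes on
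$\partial\Omega$.
\end{definition}

Both spaces separate measures. For T2, let $r(x)$ be the distance to
$\partial\Omega$ and $p(x)$ the nearest boundary point. Take
$\eta\in C_c^\infty(\R)$ with $\eta(r)=r$ near $0$. For $\varphi$ in T1
and small $\varepsilon$, the function
\begin{equation}\label{eq:layer}
 \varphi_\varepsilon=\varphi
 +\varepsilon\,\eta(r/\varepsilon)\,(\partial_n\varphi)\circ p
\end{equation}
is in T2, and $\varphi_\varepsilon\to\varphi$ uniformly.

\begin{definition}[Cylindrical functionals]\label{def:cyl}
A \emph{moment} is a map $\rho\mapsto\pair{\varphi}{\rho}$ with
$\varphi\in\Test$. A functional is \emph{cylindrical} if it has the form
\[
 w(\rho)=h\big(\pair{\varphi_1}{\rho},\dots,\pair{\varphi_n}{\rho}\big)
\]
with $h\in C^\infty(\R^n)$ and $\varphi_i\in\Test$. Its $p$-th variation
is
\[
 \sum_{i_1,\dots,i_p}\partial_{i_1}\cdots\partial_{i_p}h\;
 \varphi_{i_1}(x_1)\cdots\varphi_{i_p}(x_p).
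\]
A functional is \emph{locally cylindrical} on an open subset of $X$ if it
agrees with a cylindrical one near each point of that set. For compact
$\Omega$, we call a functional \emph{smooth} if it is the sum of a series
of cylindrical functionals that converges absolutely and uniformly,
together with the variations of every order and all their spatial
derivatives.
\end{definition}

By Taylor's formula, locally cylindrical functionals are differentiable
in the Wasserstein sense, with gradient
$\sum_i\partial_ih\,\nabla\varphi_i$. A smooth function of finitely many
of them is again locally cylindrical.

\section{Problem formulation}

Let $\U\subset\R^m$ be closed with $0\in\U$, and put
$\U_\delta=\{u\in\U:|u|\le\delta\}$. We study the flow
\begin{equation}\label{eq:flow}
 \partial_t\rho_t=-\nabla\cdot(\rho_t\,b)
 +\tfrac12\sum_{i,j}\partial_i\partial_j(\rho_t\,Q_{ij}),
\end{equation}
where the drift $b\in\R^d$ and the matrix $Q\succeq0$ are evaluated at
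$(x,\rho_t,u_t)$. The case $Q=0$ is the perturbed continuity equation
of~\cite{PM}. Given a target $\Pst\subset X$, let
\[
 D(\rho)=\inf_{\nu\in\Pst}W_2(\rho,\nu).
\]

\begin{assumption}\label{as}
The set $\Pst$ is nonempty, closed and bounded. The maps $b$ and $Q$ are
continuous on $\Omega\times X\times\U$. For each bounded subset of
$X\times\U$ there is a constant $C$ such that
\[
 |b(x,\rho,u)|^2+|Q(x,\rho,u)|\le C(1+|x|^2)
\]
for all $x\in\Omega$ and all $(\rho,u)$ in that subset.
\end{assumption}

This assumption is in force everywhere except in Section~\ref{sec:grad}.
For $\varphi\in\Test$, define
\[
 F_\varphi(\rho,u)=\int_\Omega\big(b\cdot\nabla\varphi
 +\tfrac12\operatorname{Tr}(Q\nabla^2\varphi)\big)\dd\rho .
\]
Along a convergent sequence in $X\times\U$, the integrands converge
locally uniformly and are bounded by a multiple of $s$. By F1,
$F_\varphi$ is therefore continuous, and so is every moment.

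A \emph{relaxed solution} of~\eqref{eq:flow} is a continuous curve
$\rho:[0,T]\to X$, $T\ge0$, such that
\begin{equation}\label{eq:weak}
 \pair{\varphi}{\rho_t-\rho_0}
 =\int_0^t\!\!\int F_\varphi(\rho_r,u)\dd\mu_r(u)\dd r
\end{equation}
for all $\varphi\in\Test$ and $t\le T$, where $\mu$ is a relaxed input in
some $\U_\delta$. It is a \emph{solution} if the input is ordinary. With
T1, a cutoff argument shows that these are the distributional solutions
on $\R^d$ that are supported in $\Omega$. For $Q=0$, this encodes the
no-flux condition. The choice T2 describes diffusing agents that are
reflected along the normal.

\begin{problem}\label{problem}
We address three questions.
\begin{enumerate}
\item Does dISS imply the existence of a differentiable dISS Lyapunov
functional? (Section~\ref{sec:converse}.)
\item What does this imply for rough disturbances and finite swarms?
(Section~\ref{sec:compact}.)
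\item Which perturbed gradient flows are dISS? (Section~\ref{sec:grad}.)
\end{enumerate}
\end{problem}

\section{Converse dISS Theory for Continuity Equations}

\subsection{dISS notions and the converse theorem}\label{sec:converse}

We state the notion of~\cite{PM} in a form that presupposes neither
existence nor uniqueness of solutions.

\begin{definition}[Distributional ISS]
The flow~\eqref{eq:flow} is \emph{dISS} if there are $\beta\in\KL$ and
$\gamma\in\Kinf$ such that, for all $\delta\ge0$, every solution with
input in $\U_\delta$ satisfies
\begin{equation}\label{eq:diss}
 D(\rho_t)\le\beta(D(\rho_0),t)+\gamma(\delta)
\end{equation}
on its interval of definition. It is \emph{dISS under relaxed inputs} if
the same holds for every relaxed solution.
\end{definition}

For a locally cylindrical $w$, written near $\rho$ as in
Definition~\ref{def:cyl}, set
\[
 \dot w(\rho,u)=\sum_i\partial_ih\;F_{\varphi_i}(\rho,u).
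\]
This does not depend on the representation, since differentiating $w$
along segments from $\rho$ to Dirac masses determines
$\sum_i\partial_ih\,\varphi_i$ on $\Omega$ up to a constant. The function
$\dot w$ is continuous and obeys the chain rule. Along a relaxed
solution, $w(\rho_t)$ is locally Lipschitz where defined, and for a.e.\
$t$
\begin{equation}\label{eq:chain}
 \frac{\mathrm{d}}{\mathrm{d}t}w(\rho_t)
 =\int\dot w(\rho_t,u)\dd\mu_t(u).
\end{equation}
For smooth functionals on a compact domain, both formulas apply term by
term.

\begin{definition}[Regular dISS Lyapunov functional]\label{def:lyap}
A map $V:X\to[0,\infty)$ is a \emph{regular dISS Lyapunov functional} if
the following hold for some $\psi_1,\psi_2,\alpha,\chi\in\Kinf$.
\begin{enumerate}
\item $V$ is locally cylindrical on $X\setminus\Pst$, and $V\le D^2$
wherever $D$ is below some positive threshold.
\item $\psi_1(D)\le V\le\psi_2(D)$ on $X$.
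\item If $\rho\notin\Pst$, $u\in\U$ and $D(\rho)\ge\chi(|u|)$, then
\[
 \dot V(\rho,u)\le-\alpha(D(\rho)).
\]
\end{enumerate}
\end{definition}

By item~1, $V$ is differentiable on all of $X$, and its gradient vanishes
on $\Pst$. For continuity equations it is thus a dISS Lyapunov functional
in the sense of \cite[Def.~4.2]{PM}. Our main result follows.

\begin{theorem}[Converse dISS Lyapunov theorem]\label{thm:main}
Under Assumption~\ref{as}, the following are equivalent.
\begin{enumerate}
\item[(i)] The flow~\eqref{eq:flow} is dISS under relaxed inputs.
\item[(ii)] It has a regular dISS Lyapunov functional.
\end{enumerate}
If $\Omega$ is compact, the functional can be chosen smooth on all of
$X$. Moreover, (i) and (ii) are equivalent to
\begin{enumerate}
\item[(iii)] the flow~\eqref{eq:flow} is dISS,
\end{enumerate}
as soon as one of the following conditions holds.

\textbf{H1)} $\U$ is convex, and $b$ and $Q$ are affine in $u$.

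\textbf{H2)} Each initial measure and each bounded relaxed input on an
interval $[0,T]$ yield exactly one relaxed solution on $[0,T]$.

\textbf{H3)} $\Omega$ is compact.
\end{theorem}

The proof has three stages. Appendix~\ref{app:compact} builds a
decreasing cylindrical functional on a compact set of measures.
Appendix~\ref{app:bounded} glues these functionals over a bounded set.
Appendix~\ref{app:main} adds up the results over dyadic shells around the
target.

\begin{remark}[On the hypotheses]
Relaxed inputs are forced by the problem, since (ii) implies (i).
Condition H2 holds, by the usual fixed-point argument on characteristics,
if $\Omega=\R^d$, $Q=0$, and $b$ is Lipschitz in $(x,\rho)$ uniformly for
bounded $u$. Conditions H1 and H3 allow non-unique solutions. Taking
$\U=\{0\}$ in H1 gives a converse theorem for uniform global asymptotic
stability under Assumption~\ref{as} alone.
\end{remark}

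\subsection{Compact domains and relationship with finite swarms}
\label{sec:compact}

On a compact domain the derivatives of $V$ are bounded. As in the
classical theory of total stability, one functional then serves for all
perturbations. In particular, the dissipation inequality of
\cite[Cor.~4.4]{PM} is necessary for dISS.

\begin{proposition}\label{prop:compact}
Let $\Omega$ be compact. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $\beta\in\KL$, all solutions with $u=0$ satisfy
$D(\rho_t)\le\beta(D(\rho_0),t)$.
\item[(b)] The flow is dISS.
\item[(c)] There are a smooth regular dISS Lyapunov functional $V$ and
$\alpha,\gamma\in\Kinf$ such that, on $X\times\U$,
\[
 \dot V(\rho,u)\le-\alpha(D(\rho))+\gamma(|u|).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
From Theorem~\ref{thm:main} we use only the equivalence of (i) and (ii)
and the smoothness statement. They give (c)$\Rightarrow$(b), and
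(b)$\Rightarrow$(a) is trivial. Assume (a), and apply the theorem with
input set $\{0\}$. We obtain a smooth $V$ with
$\dot V(\rho,0)\le-\alpha(D(\rho))$. This inequality also holds on
$\Pst$, because each term of the series~\eqref{eq:series} that defines
$V$ vanishes near $\Pst$.

By compactness and continuity, there is $\omega\in\Kinf$ with
\begin{multline*}
 |b(x,\rho,u)-b(x,\rho,0)|\\+|Q(x,\rho,u)-Q(x,\rho,0)|\le\omega(|u|).
\end{multline*}
Let $C_V>0$ bound the spatial gradient and Hessian of the first variation
of $V$. The inequality in (c) follows with $\gamma=C_V\omega$. It implies
item~3 of Definition~\ref{def:lyap} with rate $\alpha/2$ and
$\chi=\alpha^{-1}\circ(2\gamma)$.
\end{proof}

\begin{corollary}\label{cor:swarm}
Let $\Omega$ be compact and assume (a). There are $\beta\in\KL$ and
$\gamma\in\Kinf$ with the following properties.
\begin{enumerate}
\item Let a continuous curve solve the weak form of~\eqref{eq:flow} with
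coefficients $b(x,\rho_t,0)+\zeta_t(x)$ and $Q(x,\rho_t,0)+\Sigma_t(x)$,
where $\zeta,\Sigma$ are Borel and
$\int(|\zeta_t|+|\Sigma_t|)\dd\rho_t\le\delta$ for a.e.\ $t$.
Then~\eqref{eq:diss} holds.
\item Let $N$ agents in $\Omega$, with deterministic initial positions
and empirical measure $\rho^N_t$, satisfy
\[
 \mathrm{d}x_i=b(x_i,\rho^N_t,u_t)\dd t
 +Q^{1/2}(x_i,\rho^N_t,u_t)\dd\xi_i ,
\]
with normal reflection in case T2. Here the $\xi_i$ are independent
Wiener processes and $u_t\in\U_\delta$. Then, for all $N$ and $t\ge0$,
\[
 \mathbb{E}\,D(\rho^N_t)\le\beta(D(\rho^N_0),t)+\gamma(\delta+1/N).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $V$, $\alpha$, $\omega$ and $C_V$ from the previous proof. In case~1,
$\frac{\mathrm{d}}{\mathrm{d}t}V(\rho_t)\le
-\alpha\circ\psi_2^{-1}(V(\rho_t))+C_V\delta$, and F4 applies.

In case~2, $\pair{\varphi}{\rho^N_t}$ has drift
$F_\varphi(\rho^N_t,u_t)$; reflection does not contribute because
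$\partial_n\varphi=0$. The covariation of two moments has density
$N^{-1}\pair{\nabla\varphi^\top Q\nabla\tilde\varphi}{\rho^N_t}$. Apply
It\^o's formula to each term of $V$, take expectations and sum. Since the
second variation of $V$ has bounded derivatives,
$y=\mathbb{E}V(\rho^N_t)$ satisfies
\[
 \dot y\le-\mathbb{E}\,\alpha(D(\rho^N_t))+C\big(\omega(\delta)+1/N\big),
\]
with $C$ independent of $N$ and $\delta$. Let $L>0$ bound $V$ and $D$.
For $\psi\in\Kinf$, the function $\hat\psi(r)=L^{-1}\int_0^r\psi$ is
convex, of class $\Kinf$, and at most $\psi$ on $[0,L]$. Taking
$\psi=\alpha\circ\psi_2^{-1}$, Jensen's inequality gives
$\mathbb{E}\alpha(D)\ge\hat\psi(y)$. In the same way,
$\hat\psi_1(\mathbb{E}D)\le y$. We conclude by F4.
\end{proof}

\begin{remark}[Entropic disturbances]
Let $\Omega$ be compact with smooth boundary. Let $b(x,\rho)$ be
continuous and tangent to $\partial\Omega$, and suppose that its
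continuity equation satisfies (a). The choices T1 and T2 give the same
solutions of that equation, since
$b\cdot\nabla\varphi_\varepsilon\to b\cdot\nabla\varphi$ uniformly
in~\eqref{eq:layer}. By Proposition~\ref{prop:compact} with T2, the
no-flux equation $\partial_t\rho=-\nabla\cdot(\rho b)+u\Delta\rho$,
$u\ge0$, is dISS. For such drifts, the Fisher information bound assumed
in \cite[Lemma~5.4]{PM} can be dropped.
\end{remark}

\section{Perturbed Gradient Flows}\label{sec:grad}

This section is independent of Theorem~\ref{thm:main} and allows
discontinuous gradients. Let $G:X\to(-\infty,\infty]$ attain a finite
minimum on the set $\Pst$ of its minimizers, and put $E=G-\min G$. Its
Wasserstein gradient $\nabla G(\rho)\in L^2(\rho)$ is defined on a set
$\dom\nabla G\subset\{G<\infty\}$. Consider
\begin{equation}\label{eq:grad}
 \partial_t\rho_t=-\nabla\cdot(\rho_tv_t),\qquad
 v_t=-\nabla G(\rho_t)-\zeta_t .
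\end{equation}
A solution with disturbance level $\delta$ is a continuous curve on
$[0,T]$ that solves~\eqref{eq:grad} in distributions on $\R^d$, with
$\|v_t\|_{\rho_t}\in L^2_{\mathrm{loc}}((0,T])$, and with
$\rho_t\in\dom\nabla G$ and $\|\zeta_t\|_{\rho_t}\le\delta$ for a.e.\
$t$. The flow is dISS if all such curves satisfy~\eqref{eq:diss}. We
assume the following.

\textbf{G1)} Along every solution, $E(\rho_t)$ is locally absolutely
continuous on $(0,T]$, with derivative
$\int\nabla G(\rho_t)\cdot v_t\dd\rho_t$. From every $\rho_0$ with
$E(\rho_0)<\infty$ there starts an undisturbed solution on $[0,1]$ with
$E(\rho_t)\le E(\rho_0)$.

\textbf{G2)} Either (a) $E\le\psi(D)$ for some $\psi\in\Kinf$, or (b)
there is $l\ge0$ such that
\[
 E(\rho)\le\int\nabla G(\rho)(x)\cdot(x-y)\dd\pi
 +\frac l2W_2^2(\rho,\nu)
\]
for all $\rho\in\dom\nabla G$, all $\nu\in\Pst$, and some optimal
coupling $\pi$ of $\rho$ and $\nu$.

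\begin{proposition}\label{prop:grad}
Under G1 and G2, the flow~\eqref{eq:grad} is dISS if and only if there is
$\sigma\in\Kinf$ such that
\begin{equation}\label{eq:eb}
 D(\rho)\le\sigma\big(\|\nabla G(\rho)\|_\rho\big),
 \qquad\rho\in\dom\nabla G.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{(dISS $\Rightarrow$ \eqref{eq:eb}):} The disturbance
$\zeta=-\nabla G(\rho)$ makes $\rho$ stationary. Letting $t\to\infty$
in~\eqref{eq:diss} gives~\eqref{eq:eb} with $\sigma=\gamma$.

\textbf{(\eqref{eq:eb} $\Rightarrow$ dISS):} Let $E(\rho)<\infty$. The
undisturbed solution from $\rho$ given by G1 satisfies
$\int_0^1\|\nabla G(\rho_t)\|_{\rho_t}^2\dd t\le E(\rho)$. Hence, at some
time $t$, both $\|\nabla G(\rho_t)\|_{\rho_t}$ and $W_2(\rho,\rho_t)$ are
at most $\sqrt{E(\rho)}$. Therefore
\begin{equation}\label{eq:growth}
 D\le\sqrt E+\sigma(\sqrt E).
\end{equation}
Write $p=\|\nabla G(\rho)\|_\rho$. By G2 and~\eqref{eq:eb},
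$E\le\kappa(p)$, where $\kappa=\psi\circ\sigma$ in case (a) and
$\kappa(p)=p\,\sigma(p)+\frac l2\sigma(p)^2$ in case (b). Along a
solution, $\dot E\le-p^2+\delta p$. This is at most
$-\frac12\kappa^{-1}(E)^2$ when $E>\kappa(2\delta)$. By F4, for some
$\tilde\beta\in\KL$ and all $0<r\le t$,
\begin{equation}\label{eq:energy}
 E(\rho_t)\le\max\{\tilde\beta(E(\rho_r),t-r),\,\kappa(2\delta)\}.
\end{equation}
In case (a), bound $E(\rho_r)$ by $\psi(D(\rho_r))$, let $r\to0$, and
use~\eqref{eq:growth}.

In case (b), fix $\nu\in\Pst$ and let $z=W_2^2(\rho_t,\nu)$. For a.e.\
$t$ and every optimal coupling $\pi$, one has
$\dot z=2\int v_t(x)\cdot(x-y)\dd\pi$
\cite[Thm.~8.4.7 and Rem.~8.4.8]{AGS}. Thus
$\dot z\le-2E+(l+1)z+\delta^2$. Apply Gronwall's lemma and take the
infimum over $\nu$. For $t\le1$ this gives
\[
 D(\rho_t)^2+2\int_0^tE(\rho_r)\dd r\le\Lambda,
\]
where $\Lambda=2e^{l+1}\max\{D(\rho_0)^2,\delta^2\}$. So
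$D(\rho_t)\le\sqrt\Lambda$ for $t\le1$. For $t\ge1$, some $r\in(0,1]$ has
$E(\rho_r)\le\Lambda$, and~\eqref{eq:energy} gives
$E(\rho_t)\le\max\{\tilde\beta(\Lambda,t-1),\kappa(2\delta)\}$. These two
bounds and~\eqref{eq:growth} yield~\eqref{eq:diss}.
\end{proof}

\begin{remark}[Relationship with earlier conditions]
Existence of solutions and the chain rule are also taken as given
in~\cite{PM}. Proposition~5.1 there falls under G2(a), and
Proposition~5.3 under G2(b) with $l=0$; in both, $\sigma$ is linear. Case
(b) also admits nonconvex functionals, such as the relative entropy with
respect to a Gibbs measure whose potential has Hessian bounded below. The
arguments for~\eqref{eq:growth} and for $E\le\kappa(p)$ follow Otto and
Villani~\cite{OV}. See~\cite{DV} for related equivalences between error
bounds and growth, and~\cite{S22} for ISS of finite-dimensional gradient
flows.
\end{remark}

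\section{Conclusions}

Under Assumption~\ref{as}, differentiable Lyapunov functionals certify
exactly the flows that are dISS under relaxed inputs. Under H1, H2 or H3,
they certify exactly the dISS flows. The construction is not
quantitative, and it gives no bound on the number of moments involved. On
unbounded domains it does not bound the derivatives of the functional on
balls. Discontinuous velocity fields, such as optimal transport maps near
atomic measures, lie outside Theorem~\ref{thm:main}.

\appendices

\section{Construction on compact sets}\label{app:compact}

Let $K\subset X$ and $U\subset\U$ be nonempty and compact. The space
$C(K)\times C(K\times U)$ is separable. Hence there is a sequence
$(\varphi_k)$ in $\Test$ whose pairs
$(\pair{\varphi_k}{\cdot},F_{\varphi_k})$ are dense among all pairs
$(\pair{\varphi}{\cdot},F_\varphi)$, $\varphi\in\Test$. These moments
separate the points of $K$. By compactness, the metric
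\[
 d_K(\rho,\nu)=\sum_k2^{-k}\min\{1,|\pair{\varphi_k}{\rho-\nu}|\}
\]
induces the topology of $K$. Put $L_k=\max_{K\times U}|F_{\varphi_k}|$.

\begin{lemma}[Limits of approximate solutions]\label{le:limit}
Let $\rho^n:[0,T_n]\to K$ and $u^n:[0,T_n]\to U$ be measurable, with
$(T_n)$ bounded. Suppose that, for each $k$,
\[
 e^n_k:=\sup_{t\le T_n}\Big|\pair{\varphi_k}{\rho^n_t-\rho^n_0}
 -\int_0^tF_{\varphi_k}(\rho^n_r,u^n_r)\dd r\Big|
\]
tends to $0$ as $n\to\infty$. Then, along a subsequence, $T_n\to T$,
$\rho^n_0\to\rho_0$ and $\rho^n_{T_n}\to\rho_T$, where
$\rho:[0,T]\to K$ is a relaxed solution whose input is the limit of the
$u^n$.
\end{lemma}

\begin{proof}
Extend $\rho^n$ and $u^n$ to a common interval by their final values.
Then
\[
 |\pair{\varphi_k}{\rho^n_t-\rho^n_r}|\le L_k|t-r|+2e^n_k.
\]
Pass to a subsequence along which $T_n\to T$, $u^n\to\mu$ as in F2, and
$\rho^n_t$ converges at all rational times. As in the Arzel\`a--Ascoli
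theorem, the estimate shows that $\rho^n$ converges uniformly in $d_K$ to
a continuous curve $\rho$. Thus
$F_{\varphi_k}(\rho^n_t,u)\to F_{\varphi_k}(\rho_t,u)$ uniformly in
$(t,u)$, and~\eqref{eq:weak} holds for $\varphi_k$ and $t<T$. It extends
to $t=T$ by continuity, and to all $\varphi\in\Test$ by density.
\end{proof}

We call a pair of continuous functions $f,g:S\to\R$ \emph{admissible} on
$(S,U)$ if
\begin{equation}\label{eq:adm}
 T+f(\rho_T)\le g(\rho_0)
\end{equation}
for every relaxed solution $\rho:[0,T]\to S$ with input in $U$. The case
$T=0$ says that $f\le g$. The next proof applies, in a space of finitely
many moments, the classical method of enlarging the dynamics and then
mollifying a value function~\cite{CLS,TP}.

\begin{lemma}\label{le:compact}
If $(f,g)$ is admissible on $(K,U)$, there is a cylindrical $w$ with
$f\le w\le g+1$ on $K$ and $\dot w\le-1$ on $K\times U$.
\end{lemma}

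\begin{proof}
Let $m_n(\rho)=(\pair{\varphi_k}{\rho})_{k\le n}$ and
$\mathbf{F}_n=(F_{\varphi_k})_{k\le n}$. An \emph{$n$-chain} from
$z\in\R^n$ consists of measures $\nu_0,\dots,\nu_p\in K$, $p\ge0$,
together with inputs $u_i\in U$ and times $t_i\in(0,1/n]$ for
$0\le i<p$, such that the points
\[
 z_0=z,\qquad z_{i+1}=z_i+t_i\mathbf{F}_n(\nu_i,u_i)
\]
satisfy $|z_i-m_n(\nu_i)|_\infty<1/n$ for $0\le i\le p$. Its duration is
$\sum_it_i$, and its reward is $\sum_it_i+f(\nu_p)$. Let $Z_n$ be the open
$1/n$-neighborhood of $m_n(K)$ for the maximum norm. For $z\in Z_n$, let
$J_n(z)$ be the supremum of the rewards of $n$-chains from $z$. Fixed
data form a chain for an open set of starting points, so $J_n$ is lower
semicontinuous.

We claim that, for some $n$,
\begin{equation}\label{eq:claim}
 f(\nu)\le J_n(z)\le g(\nu)+1
\end{equation}
whenever $\nu\in K$ and $|z-m_n(\nu)|_\infty<1/n$. The chain with $p=0$
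gives the lower bound. Suppose that the upper bound fails for every $n$.
Then there are $\bar\nu^n\in K$ and $n$-chains that start within $1/n$ of
$m_n(\bar\nu^n)$ and have reward at least $g(\bar\nu^n)+1$.

Let $T^*=\max g-\min f+1$. If a chain lasts longer than $T^*$, cut it at
the first index at which the elapsed time reaches $T^*$. Its reward is
then still at least $\max g+1$. We may therefore assume that the
durations satisfy $T_n\le T^*+1$.

Let $(\rho^n_t,u^n_t)$ equal $(\nu_i,u_i)$ on consecutive half-open
intervals of lengths $t_i$, and set $\rho^n_{T_n}=\nu_p$. Comparison with
the polygon through the points $z_i$ gives $e^n_k\le(2+L_k)/n$ for
$k\le n$. Also, $|m_n(\bar\nu^n)-m_n(\rho^n_0)|_\infty<2/n$, so
$d_K(\bar\nu^n,\rho^n_0)\to0$. Lemma~\ref{le:limit} now gives a relaxed
solution in $K$ with $T+f(\rho_T)\ge g(\rho_0)+1$. This
contradicts~\eqref{eq:adm} and proves the claim.

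Fix such an $n$. Extended by zero, $J_n$ is a bounded Borel function on
$\R^n$. Let $\eta$ be a smooth probability density supported in
$\{|y|_\infty\le1/(2n)\}$, and define
\[
 h(z)=\int J_n(z+y)\eta(y)\dd y,\qquad w=h\circ m_n .
\]
Then $w$ is cylindrical, and $f\le w\le g+1$ on $K$ by~\eqref{eq:claim}.

Fix $(\rho,u)\in K\times U$ and put $a=\mathbf{F}_n(\rho,u)$. Take
$0<t\le1/n$ with $t|a|_\infty<1/(2n)$, and $z=m_n(\rho)+y$ with $y$ in the
support of $\eta$. Then $z+ta\in Z_n$. Placing the step $(\rho,u,t)$ in
front of a chain from $z+ta$ gives a chain from $z$. Hence
$J_n(z)\ge t+J_n(z+ta)$. Integration in $y$ yields
\[
 h(m_n(\rho)+ta)-h(m_n(\rho))\le-t.
\]
Dividing by $t$ and letting $t\to0$ gives $\dot w(\rho,u)\le-1$.
\end{proof}

\section{Construction on bounded sets}\label{app:bounded}

Let $S\subset X$ be nonempty, closed and bounded, and let $U\subset\U$ be
nonempty and compact. When $\Omega$ is unbounded, $S$ need not be
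compact, because a small mass far away can carry a fixed part of the
second moment. The point of the next lemma is that the flow changes such
tails at a bounded \emph{relative} rate, wherever they are. Its weights
are those of the de la Vall\'ee-Poussin criterion for uniform
integrability, adapted to the flow.

\begin{lemma}[Slowly varying cutoffs]\label{le:slow}
Let $\mathcal{O}$ be a family of relatively open subsets of $S$ such that
each compact subset of $S$ lies in one of them. For every
$\rho^\circ\in S$ and $P\ge1$, there is a cylindrical $\tau$ such that
$\tau(\rho^\circ)<1$, $|\dot\tau|\le1/4$ on $S\times U$, and
$S\cap\{\tau\le P\}$ lies in a member of $\mathcal{O}$.
\end{lemma}

\begin{proof}
If $\Omega$ is compact, so is $S$, and $\tau=0$ works. Otherwise we are
in case T1. For $r\ge1$, let
\[
 \phi_r=\frac{s^2}{r+s}=s-r+\frac{r^2}{r+s}\in\Test .
\]
From $\log\phi_r=2\log s-\log(r+s)$ we obtain
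\[
 |\nabla\phi_r|\le c\,s^{-1/2}\phi_r,\qquad
 |\nabla^2\phi_r|\le c\,s^{-1}\phi_r,
\]
where $c$ depends only on $d$. By Assumption~\ref{as}, there is $C\ge1$,
independent of $r$, such that
$|F_{\phi_r}(\rho,u)|\le C\pair{\phi_r}{\rho}$ on $S\times U$.

We have $\phi_r\le s$, and $\phi_r\to0$ pointwise as $r\to\infty$. Choose
$1\le r_1\le r_2\le\cdots$ with
$\pair{\phi_{r_n}}{\rho^\circ}\le2^{-n}$, and put
$\Phi_N=1+\sum_{n\le N}\phi_{r_n}$. For $(\rho,u)\in S\times U$,
\begin{equation}\label{eq:Phi}
 \pair{\Phi_N}{\rho^\circ}\le2,\qquad
 |F_{\Phi_N}(\rho,u)|\le C\pair{\Phi_N}{\rho}.
\end{equation}
Since $\phi_r\ge s/2$ where $s\ge r$, we also have
\begin{equation}\label{eq:tail}
 \int_{\{s\ge r_N\}}s\dd\rho\le\frac2N\pair{\Phi_N}{\rho}.
\end{equation}
Let $\tau_N(\rho)=\frac1{4C}\log\pair{\Phi_N}{\rho}$. It is cylindrical
because $\Phi_N\ge1$, and it has the first two required properties
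by~\eqref{eq:Phi}.

The sets $S_N=S\cap\{\tau_N\le P\}$ are closed and decreasing. On $S_N$,
the left side of~\eqref{eq:tail} is at most $2e^{4CP}/N$. By F1,
$K=\bigcap_NS_N$ is compact, so $K\subset O$ for some $O\in\mathcal{O}$.
Suppose that for each $N$ there is $\rho_N\in S_N\setminus O$. Each $S_M$
contains all but finitely many $\rho_N$, so this sequence has uniformly
integrable second moments. It has a limit point, which lies both in $K$
and in the closed set $S\setminus O$. This is impossible. Hence
$S_N\subset O$ for some $N$, and we take $\tau=\tau_N$.
\end{proof}

We glue with a regularized maximum, as is done for plurisubharmonic
functions~\cite{Ric,Dem}. Let $\theta(t)=e^{1-1/t}$ for $t>0$ and
$\theta(t)=0$ for $t\le0$. For $y\in\R^n$, define $\smax(y)$ as the
solution $t$ of
\[
 \sum_i\theta(y_i-t)=1.
\]
The sum vanishes for $t\ge\max y$, is at least $1$ at $t=\max y-1$, and
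has negative derivative wherever it is positive. The solution is thus
unique, and it is smooth in $y$ by the implicit function theorem. For
every $n$, the following properties hold.

\textbf{M1)} $\max y-1\le\smax(y)\le\max y$.

\textbf{M2)} The partial derivatives of $\smax$ are nonnegative, sum to
one, and are proportional to $\theta'(y_i-\smax(y))$.

\textbf{M3)} An entry with $y_i\le\max y-1$ has zero partial derivative,
and deleting it does not change the value.

\begin{lemma}[Gluing]\label{le:bounded}
Let $(f,g)$ be bounded and admissible on $(S,U)$. There is a locally
cylindrical $w$ on an open neighborhood of $S$ with
$f-2\le w\le g+2$ on $S$ and $\dot w\le-1/4$ on $S\times U$.
\end{lemma}

\begin{proof}
Let $H=2+\sup_S\max\{|f|,|g|\}$ and $B=2H+4$. For each nonempty compact
$K\subset S$, Lemma~\ref{le:compact} gives a cylindrical $w_K$. Compose
it with a smooth map $\R\to[-H,H]$ that is the identity near
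$[-H+1,H-1]$. This keeps its properties on $K$ and ensures $|w_K|\le H$
on $X$. The set of $\rho\in S$ at which
\begin{equation}\label{eq:good}
 f-1<w_K<g+2,\qquad\max_{u\in U}\dot w_K(\rho,u)<-\tfrac12
\end{equation}
is relatively open and contains $K$.

Apply Lemma~\ref{le:slow} to these sets, with $P=2B$, at every point of
$S$. Since $X$ is separable, we can extract sequences of cylindrical
functionals $(\tau_i,w_i)_{i\ge1}$ such that:
\begin{itemize}
\item the open set $\mathcal{N}=\bigcup_i\{\tau_i<1\}$ contains $S$;
\item $|w_i|\le H$ on $X$, and $|\dot\tau_i|\le1/4$ on $S\times U$;
\item $w_i$ satisfies~\eqref{eq:good} on $S\cap\{\tau_i\le2B\}$.
\end{itemize}
Take a smooth $\ell:\R\to[0,\infty)$ with $\ell=0$ on $(-\infty,0]$,
$0\le\ell'\le1$, and $\ell(t)\ge t-1$. Define
\begin{align*}
 q_i&=\smax(\tau_i-B,\;B-\tau_1,\dots,B-\tau_{i-1}),\\
 v_i&=w_i-\ell(q_i).
\end{align*}
Thus $w_i$ is penalized where $\tau_i$ is large, and also where an
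earlier $\tau_k$ is small. By M2, $|\dot q_i|\le1/4$ on $S\times U$.

Fix $\rho\in\mathcal{N}$, and let $j$ be the first index with
$\tau_j(\rho)\le B$. At $\rho$ we have $q_j\le0$, so $v_j=w_j\ge-H$. Call
an index $i$ \emph{active} if $v_i(\rho)>-H-1$. For an active index,
$\ell(q_i)<2H+1$, so $q_i<2H+2$. By M1, every argument of $q_i$ is less
than $2H+3=B-1$. Hence
\begin{equation}\label{eq:active}
 \tau_i(\rho)<2B,\qquad\tau_k(\rho)>1\ \text{ for all }k<i.
\end{equation}
An inactive index satisfies $v_i\le v_j-1$. By M3, it can be deleted from
any list that contains $v_j$.

If $\tau_n(\rho)<1$, then $j\le n$, and by~\eqref{eq:active} no index
larger than $n$ is active. The formulas
\[
 w=\smax(v_1,\dots,v_n)\quad\text{on }\{\tau_n<1\}
\]
therefore agree on overlaps. They define a locally cylindrical functional
on $\mathcal{N}$.

Now let $\rho\in S$. By~\eqref{eq:active}, $w_i$
satisfies~\eqref{eq:good} at $\rho$ for every active $i$, including $j$.
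By M1, $w\ge v_j-1\ge f-2$. The largest $v_i$ has an active index, and
$v_i\le w_i$, so $w\le g+2$. Finally, by M2 and M3, $\dot w$ is a convex
combination of the $\dot v_i$ with $i$ active. For $u\in U$, each of them
satisfies
\[
 \dot v_i=\dot w_i-\ell'(q_i)\dot q_i\le-\tfrac12+\tfrac14=-\tfrac14 .
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{((ii) $\Rightarrow$ (i)):} This is the argument
of~\cite{DM,PM}. Consider a relaxed solution with input in $\U_\delta$.
The function $y(t)=V(\rho_t)$ is continuous. Where
$y>\psi_2(\chi(\delta))$, we have $D(\rho_t)>\chi(\delta)$,
so~\eqref{eq:chain} gives $\dot y\le-\alpha\circ\psi_2^{-1}(y)$. Now F4
and the bounds on $V$ give~\eqref{eq:diss}.

\textbf{((i) $\Rightarrow$ (ii)):} Apply F3 to $2\beta$, and enlarge
$\alpha_2$ so that $\alpha_1\le\alpha_2$. Then $f=\log\alpha_1$ and
$g=\log\alpha_2$ are increasing homeomorphisms $(0,\infty)\to\R$ with
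$f\le g$. If a relaxed solution with input in $\U_\delta$ has
$D(\rho_T)>2\gamma(\delta)$, then~\eqref{eq:diss} gives
$D(\rho_T)\le2\beta(D(\rho_0),T)$. Hence
\begin{equation}\label{eq:clock}
 T+f(D(\rho_T))\le g(D(\rho_0)).
\end{equation}

\textit{One functional for each shell.} For $k\in\mathbb{Z}$, set
\begin{align*}
 A_k&=f(2^k)-3, & B_k&=g(2^{k+1})+3,\\
 r_k&=g^{-1}(A_k-2), & R_k&=f^{-1}(B_k+2),
\end{align*}
and $\delta_k=\gamma^{-1}(r_k/8)$. Then $r_k<2^k$ and $R_k>2^{k+1}$. The
sequences $r_k$, $R_k$ and $\delta_k$ are strictly increasing. They tend
to $0$ as $k\to-\infty$ and to $\infty$ as $k\to\infty$.

The set $S^k=\{r_k/2\le D\le2R_k\}$ is closed, and it is bounded because
$\Pst$ is. By~\eqref{eq:clock}, the bounded pair $(f\circ D,g\circ D)$ is
admissible on $(S^k,\U_{\delta_k})$. If $S^k\neq\emptyset$, let $w_k$ be
given by Lemma~\ref{le:bounded}. Take a smooth $\theta_k:\R\to[0,1]$ that
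equals $0$ on $(-\infty,A_k]$, equals $1$ on $[B_k,\infty)$, and has
positive derivative in between. Define
\[
 V_k=\begin{cases}
 0 & \text{on }\{D<r_k\},\\
 \theta_k(w_k) & \text{on }\{r_k/2<D<2R_k\},\\
 1 & \text{on }\{D>R_k\}.
 \end{cases}
\]
On $S^k$ we have $f(D)-2\le w_k\le g(D)+2$. So $w_k\le A_k$ where
$D<r_k$, and $w_k\ge B_k$ where $D>R_k$. The three formulas thus agree on
overlaps, and $V_k$ is locally cylindrical on $X$. Moreover:
\begin{itemize}
\item $\dot V_k\le0$ on $X\times\U_{\delta_k}$;
\item $\dot V_k=0$ on $\{D>R_k\}\times\U$;
\item on the shell $\{2^k\le D\le2^{k+1}\}$ we have
$w_k\in[A_k+1,B_k-1]$. Hence there is $\varepsilon_k\in(0,1]$ such that
$V_k\ge\varepsilon_k$ and $\dot V_k\le-\varepsilon_k$ on this shell, for
all $u\in\U_{\delta_k}$.
\end{itemize}

\textit{Summation.} Let $c_k=2^k/\varepsilon_k$ for $k\ge1$, and choose
any $c_k\in(0,2^{k-1}r_k^2]$ for $k\le0$. Set
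\begin{equation}\label{eq:series}
 V=\sum_{k\in\mathbb{Z}}c_kV_k .
\end{equation}
Near a point with $D>0$, all $V_k$ with $k$ large equal $0$, and all
$V_k$ with $-k$ large equal $1$. So $V$ is locally cylindrical on
$X\setminus\Pst$.

We have $V\le\sum_{k:\,r_k\le D}c_k$. The right side is a finite
nondecreasing function of $D$, and it is at most $D^2$ when $D<r_1$. This
proves item~1 of Definition~\ref{def:lyap} and provides $\psi_2$. The
numbers $c_k\varepsilon_k$ are positive and tend to $\infty$ as
$k\to\infty$. Hence there is $\psi_1\in\Kinf$ with
$\psi_1(2^{k+1})\le c_k\varepsilon_k$ for all $k$, and $V\ge\psi_1(D)$.

Choose $\chi\in\Kinf$ with $\chi(\delta_k)=R_k$ for all $k$. Suppose that
$D(\rho)>0$ and $D(\rho)\ge\chi(|u|)$. For each $k$, either
$D(\rho)>R_k$ or $|u|\le\delta_k$. In both cases $\dot V_k(\rho,u)\le0$.
If $\rho$ lies in the $k$-th shell, the second case holds for that $k$,
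and so
\[
 \dot V(\rho,u)\le-c_k\varepsilon_k\le-\psi_1(D(\rho)).
\]
This proves (ii) with $\alpha=\psi_1$.

\textbf{(Smoothness for compact $\Omega$):} Here $X$ is compact, and the
moments generate its topology. Fix $k$. We can cover $X$ by finitely many
sets $\{\kappa_j>0\}$, with $\kappa_j\ge0$ cylindrical, on each of which
$V_k$ agrees with a cylindrical $V_{k,j}$. Then
$V_k=\sum_j\kappa_jV_{k,j}/\sum_j\kappa_j$. The denominator is bounded
away from zero, so $V_k$ is cylindrical. In particular, each of its
variations has bounded spatial derivatives of every order. Since $D$ is
bounded, $V_k=0$ for large $k$. For $k\le0$, choose $c_k$ so small that
$c_kV_k$, its variations up to order $|k|$, and their spatial derivatives
up to order $|k|$ are all bounded by $2^k$. Then~\eqref{eq:series} is
smooth.

\textbf{((i) $\Leftrightarrow$ (iii)):} Clearly (i) implies (iii). Assume
(iii), and let $\rho$ be a relaxed solution on $[0,T]$ with input $\mu$
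in $\U_\delta$.

Under H1, $\rho$ is also a solution for the ordinary input
$\int u\dd\mu_t(u)\in\U_\delta$. So it satisfies~\eqref{eq:diss}.

Under H2, use F2 to choose ordinary inputs $u^n\to\mu$ with values in
$\U_\delta$, and let $\rho^n$ be the corresponding solutions from
$\rho_0$. By (iii), they stay in a common closed bounded set $S$. They
also stay in a common compact set. This is clear if $\Omega$ is compact.
Otherwise, take $\Phi_N$ as in Lemma~\ref{le:slow}, with
$\rho^\circ=\rho_0$ and $U=\U_\delta$. Then~\eqref{eq:Phi} and Gronwall's
lemma give $\pair{\Phi_N}{\rho^n_t}\le2e^{CT}$ for all $N$, $n$ and $t$,
and compactness follows from~\eqref{eq:tail} and F1. By
Lemma~\ref{le:limit} and uniqueness, $\rho^n_T\to\rho_T$ along a
subsequence. So~\eqref{eq:diss} passes to the limit at time $T$, and
likewise at every earlier time.

Under H3, (ii) follows from the implication (b)$\Rightarrow$(c) of
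Proposition~\ref{prop:compact}, whose proof uses only the parts of the
theorem established above. \hfill$\blacksquare$

\end{document}
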